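# Optimal Decay Rates of Integral Feedback for Continua of Linear Hyperbolic PDEs with Reflections at Both Ends and Application to Large-Scale $n+m$ Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Humaloja and Bekiaris-Liberis proved that an integral feedback law exponentially stabilizes an ensemble of rightward transport PDEs coupled with $m$ leftward ones, and that its kernels also stabilize large $n+m$ systems. In their result the actuated boundary does not reflect. We remove this restriction and determine exactly what integral feedback can achieve, for bounded measurable speeds that stay away from zero and Hilbert–Schmidt couplings. The infimum of the closed-loop growth bound equals the high-frequency abscissa of the open-loop spectrum. Static feedback of boundary values, including cancellation of the reflection, cannot improve on it robustly with respect to small delays. Under a dispersion condition on the rightward speeds, every decay rate is attainable with a positive delay margin, however strong the reflection.

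We then give a necessary and sufficient condition for one continuum kernel to stabilize, at a common rate, all large $n+m$ systems whose parameters converge to those of the continuum. If coupled components of the continuum have different speeds almost everywhere, continuum kernels attain the best rate that integral feedback designed separately for each $n$ can guarantee for all large $n$. An example shows that the continuum can be stabilizable at every rate while none of its large-scale counterparts is stabilizable by integral feedback.

## 1. Introduction

### 1.1. Motivation

Backstepping kernels for $n+m$ hyperbolic systems [6] become expensive to compute as $n$ grows. Humaloja and Bekiaris-Liberis [1] avoid this by designing the feedback for an $\infty+m$ continuum and then sampling its kernels. They assume that waves leave through the actuated boundary without reflection. In models of traffic, blood flow and water networks, however, waves are typically reflected at both ends.

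One can measure the reflected wave and subtract it through the input, but an arbitrarily small input delay may then destroy stability [8]. It is therefore natural to ask what feedback of the integral form used in [1] achieves when the reflection is left in place, and whether the continuum is still a reliable design model for the large-scale system. We answer both questions.

### 1.2. Literature

Backstepping for hyperbolic ensembles originates in [2], and its use for large $n+1$ systems in [3]. The closest work is [1]. Its Theorem 1 stabilizes $\infty+m$ systems with $C^1$ speeds, strictly separated leftward speeds, and no reflection at the actuated end. Its Theorem 3 transfers the design to large $n+m$ systems. That reflection is included in the output-feedback design [4] and in the $\infty+\infty$ design [5], both of which cancel it by a boundary term in the control law.

For finitely many PDEs, stability of the loop formed by the reflections is necessary for delay-robust stabilization by time-invariant feedback [7–9]. It remains a standing assumption in the recent general framework [12]. Low-pass filtering of the cancellation is studied in [10, 11]. The sensitivity of such loops to the transit times is described by the Hale–Silkowski criterion [13].

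We borrow several ideas. That the boundary loop governs the high-frequency spectrum of a finite hyperbolic system goes back to [14], see also [15]. Moving finitely many eigenvalues through a spectral projection is classical [16]. The smoothing caused by diffuse reflection of a continuum of speeds is known in kinetic theory [17]. The correction in Theorem 2 is a spatial analogue of the filters in [8, 10].

### 1.3. Contributions

We allow an arbitrary Hilbert–Schmidt reflection $R$ at the actuated end, measurable and unordered speeds, and either finitely many or a continuum of leftward PDEs.

For the continuum, Theorem 1 identifies the optimal growth bound $\omega_c$ under integral feedback. It also shows that $\omega_c=-\infty$ for every $R$ if the rightward speeds are dispersive (Assumption 2). Thus the stability condition on the reflections, which is necessary for finite systems, disappears for these continua. If the hypotheses of [1] hold as well, Theorem 2 attains every rate by adding an explicit term to the kernels of [1].

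For $n+m$ systems whose parameters converge in $L^2$, Theorem 3 gives an exact formula for the upper limit of the growth bounds under any fixed continuum kernel. The overshoot constant and the delay margin are uniform in large $n$. When there is no resonant coupling, Theorem 4 shows that the continuum design is asymptotically optimal. It also bounds the optimal value sharply in terms of the reflections and the transit times.

For $R=0$, Theorems 1 and 3 yield the stabilization conclusions of [1, Thms 1 and 3] at any prescribed rate, with a delay margin and under weaker hypotheses.

### 1.4. Organization

Section 2 states the results for the continuum, and Section 3 proves them. Section 4 treats large-scale systems, and Section 5 evaluates their optimal rates. Section 6 contains an example, and Section 7 discusses the scope of the results.

### 1.5. Notation

Let $Y_+=[0,1]$ with Lebesgue measure. Let $Y_-$ be either $\{1,\dots,m\}$ with counting measure (the $\infty+m$ case) or a second copy of $[0,1]$ (the $\infty+\infty$ case). Their disjoint union is $Y$. We set
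$$H_\pm=L^2(Y_\pm),\quad H=H_+\oplus H_-,\quad E_c=L^2([0,1];H),\quad X=E_c\oplus H,$$
and regard $H_-$ as a subspace of $H$. Integral operators are identified with their kernels. The Hilbert–Schmidt norm, that is, the $L^2$ norm of the kernel, is $\|\cdot\|_2$. Plants and gains are real, and spaces are complexified for spectral arguments. We put $\sup\emptyset=-\infty$.

## 2. Stabilization of Continua with Reflections at Both Ends

### 2.1. The Class of Systems

For $u(t,x)\in H_+$ and $v(t,x)\in H_-$, consider
$$
\begin{aligned}
u_t+\lambda u_x&=\sigma(x)u+W(x)v, & u(t,0)&=Qv(t,0),\\
v_t-\mu v_x&=\Theta(x)u+\Psi(x)v, & v(t,1)&=Ru(t,1)+U(t).
\end{aligned}\tag{1}
$$
The speeds $\lambda(x,y)$ and $\mu(x,y)$ are positive, and the other parameters are integral operators in the ensemble variable. The system of [1] has $Y_-=\{1,\dots,m\}$ and $R=0$.

Write $z=(u,v)$, $z_{\rm in}=(u(0),v(1))$ and $z_{\rm out}=(u(1),v(0))$. Let $a=\lambda$ on $Y_+$ and $a=-\mu$ on $Y_-$. Then (1) reads
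$$
z_t+az_x=Sz,\quad z_{\rm in}=Bz_{\rm out}+U,\qquad
S=\begin{bmatrix}\sigma&W\\ \Theta&\Psi\end{bmatrix},\quad B=\begin{bmatrix}0&Q\\ R&0\end{bmatrix}.\tag{2}
$$

**Assumption 1.** The parameters are measurable and, for some $c\ge1$, satisfy $c^{-1}\le|a|\le c$, $\operatorname{ess\,sup}_x\|S(x)\|_2\le c$ and $\|B\|_2\le c$.

The travel time from the inflow boundary and the total transit time are
$$
\phi(x,y)=\begin{cases}\int_0^x d\xi/\lambda(\xi,y),&y\in Y_+,\\[2pt] \int_x^1 d\xi/\mu(\xi,y),&y\in Y_-,\end{cases}
\qquad \tau(y)=\int_0^1\frac{d\xi}{|a(\xi,y)|}.
$$
We call $\{(x,y,\eta):a(x,y)=a(x,\eta)\}$ the *resonant set*. Let $S^r$ be the kernel $S$ multiplied by the indicator of this set. The two families move in opposite directions, so $S^r=\operatorname{diag}(\sigma^r,\Psi^r)$.

The next assumption is used only where stated.

**Assumption 2 (Dispersion).** We have $\sigma^r=0$, and the image of the measure of $Y_+$ under $\tau$ is absolutely continuous.

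*Remark 1.* Assumption 2 holds for every $\sigma$ if $\lambda\in C^1([0,1]^2)$ and $\lambda_y$ does not vanish. It also holds if $\lambda$ is real analytic on $[0,1]^2$ and $\tau$ is not constant on $Y_+$. In both cases $\lambda(x,y)\ne\lambda(x,\eta)$ and $\tau'(y)\neq0$ almost everywhere.

### 2.2. Integral Feedback and Growth Bounds

An *integral feedback* is a Hilbert–Schmidt operator $F:E_c\to H_-$, that is,
$$
Fz=\int_0^1\big(K(\xi)u(\xi)+L(\xi)v(\xi)\big)\,d\xi
$$
with square-integrable kernels. For finite $m$, every bounded linear state feedback has this form. We apply it with a delay $h\in[0,1]$:
$$
U(t)=Fz(t-h)\quad\text{for }t\ge h,\qquad U=U_0\in L^2([0,h];H_-)\quad\text{on }[0,h).\tag{3}
$$
A number $s\in\mathbb C$ is an *eigenvalue* of the closed loop if some nonzero $z\in H^1([0,1];H)$ satisfies
$$
sz+az_x=Sz,\qquad z_{\rm in}=Bz_{\rm out}+e^{-sh}Fz.\tag{4}
$$
Let $\omega(F,h)$ be the supremum of the real parts of the eigenvalues, and put $\omega(F)=\omega(F,0)$. By Lemma 3 below, $\omega(F,h)$ is the *growth bound*, namely the infimum of those $\omega$ for which some $M$ gives
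$$
\|z(t)\|_{E_c}\le Me^{\omega t}\big(\|z(0)\|_{E_c}+\|U_0\|_{L^2}\big),\qquad t\ge0,\tag{5}
$$
for all data. The high-frequency abscissa of the open loop ($F=0$) is
$$
\omega_c=\lim_{j\to\infty}\sup\{\operatorname{Re}s:\ s\text{ is an open-loop eigenvalue},\ |\operatorname{Im}s|\ge j\}.\tag{6}
$$

### 2.3. Feedback Laws and Stability Results

**Theorem 1.** *Let Assumption 1 hold.*

*(i) We have $\inf_F\omega(F)=\omega_c$, and finite-rank $F$ suffice. In particular, (1) is exponentially stabilizable by integral feedback if and only if $\omega_c<0$. For every $F$ and $\omega>\omega(F)$, there are $h_0,M>0$ such that (5) holds for all $h\in[0,h_0]$.*

*(ii) Let $F$ be an integral feedback, let $G:H\to H_-$ be Hilbert–Schmidt, and let $\omega<\omega_c$. There are arbitrarily small $h>0$ for which the closed loop under*
$$U(t)=Fz(t-h)+Gz_{\rm out}(t-h)\tag{7}$$
*has an eigenvalue with real part greater than $\omega$.*

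*(iii) Replacing $S$ by $S^r$ does not change $\omega_c$. Moreover, $\omega_c=-\infty$ if $R=0$, and $\omega_c=-\infty$ for every $R$ if Assumption 2 holds.*

The laws (7) include exact cancellation of the reflection. Cancellation can do better than $\omega_c$ at $h=0$, but by (ii) it cannot do so with one rate for all small delays.

Under dispersion the reflection can be handled explicitly. For $\varepsilon>0$, define an average over a thin layer next to $x=1$ by
$$
(\Lambda_\varepsilon u)(y)=\int_0^1\frac{e^{-(\tau(y)-\phi(\xi,y))/\varepsilon}}{\varepsilon\lambda(\xi,y)}\,u(\xi,y)\,d\xi.\tag{8}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Let $F_0$ be an integral feedback, and let $\omega_0$ be its growth bound on the system with $R$ replaced by zero. Then, on the system (1), the integral feedback $F_\varepsilon z=F_0z-R\Lambda_\varepsilon u$ satisfies*
$$\limsup_{\varepsilon\to0}\omega(F_\varepsilon)\le\omega_0 .$$
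*If [1, Assumption 1] also holds and $F_0$ is the backstepping law [1, (17)], then $\omega(F_\varepsilon)\to-\infty$.*

## 3. High-Frequency Analysis of the Closed Loop

We prove Theorems 1 and 2 after seven lemmas. The lemmas and the proof of Theorem 1 use only that $Y_\pm$ are finite measure spaces, so they apply to $n+m$ systems too.

A family of closed loops is *bounded* if Assumption 1 and $\|F\|_2\le c$ hold with a common $c$. A *convergent sequence* is a bounded family $(a_n,S_n,B_n,F_n)$ whose speeds and kernels converge in $L^2$, jointly in all variables, to those of $(a,S,B,F)$. Except in Lemma 6, $B$ may be complex.

For $(f,g)\in X$, the solution of $sz+az_x=f$, $z_{\rm in}=g$ is
$$
z(x,y)=e^{-s\phi(x,y)}g(y)+\int_0^1\Gamma(x,\xi,y)f(\xi,y)\,d\xi.\tag{9}
$$
Here $\Gamma=e^{-s(\phi(x,y)-\phi(\xi,y))}/|a(\xi,y)|$ if $\xi$ is upstream of $x$, and $\Gamma=0$ otherwise. With this $z$, define operators on $X$ by
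$$
T(s)(f,g)=(z,z_{\rm out}),\qquad N(s)(f,g)=\big(Sz,\ Bz_{\rm out}+e^{-sh}Fz\big),
$$
and set
$$\nu(s)=\inf_{\|w\|=1}\|(I-N(s))w\|.$$

**Lemma 1 (Properties of the loop operator).** *(a) The map $N$ is entire with Hilbert–Schmidt values. Uniformly over a bounded family, $\|T(s)\|$ and $\|N(s)\|_2$ are bounded on every right half-plane, and $\|N(s)\|_2\to0$ as $\operatorname{Re}s\to+\infty$. The eigenvalues are the zeros of $\nu$, and elsewhere $1/\nu(s)=\|(I-N(s))^{-1}\|$.*

*(b) For a convergent sequence with $h_n\to h$ and $s_n\to s$, we have $\nu_n(s_n)\to\nu(s)$.*

*Proof.* (a) The functions $\Gamma$ and $e^{-s\phi}$ are entire in $s$ and bounded on right half-planes. For $\rho=\operatorname{Re}s>0$,
$$
\int_0^1|\Gamma|^2d\xi\le\frac c{2\rho},\qquad |e^{-s\phi(x,y)}|\le e^{-\rho\min\{x,1-x\}/c},\qquad |e^{-s\tau(y)}|\le e^{-\rho/c}.\tag{10}
$$
Hence $\|T(s)\|$ is bounded on right half-planes and is $O(\rho^{-1/2})$ as $\rho\to\infty$. The same then holds for the Hilbert–Schmidt norm of the second component of $N(s)$.

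The first component has the kernels $S(x,y,\eta)\Gamma(x,\xi,\eta)$ and $S(x,y,\eta)e^{-s\phi(x,\eta)}$. By (10) and Assumption 1, their $L^2$ norms obey the same bounds. These kernels also show that, on each right half-plane,
$$
\|(f,g)\mapsto Sz\|_2\le C\|S\|_{L^2([0,1]\times Y^2)}.\tag{11}
$$
Nonzero solutions of (4) correspond to nonzero fixed points $w=(Sz,z_{\rm in})$ of $N(s)$. The remaining claims follow from the Fredholm alternative.

(b) The functions $\Gamma_n$, $e^{-s_n\phi_n}$ and their outflow values are bounded and converge in measure. So the kernels of the first component of $N_n(s_n)$ converge in $L^2$, and $T_n(s_n)^*\to T(s)^*$ strongly. Since $B_n$ and $F_n$ converge in Hilbert–Schmidt norm, so does the second component. Finally, $\nu$ is 1-Lipschitz with respect to the operator norm of $N$. ∎

The next lemma is the source of all uniformity in $n$.

**Lemma 2 (From approximate to true eigenvalues).** *For $\omega'<\omega$ there is $\delta>0$, depending only on $c,\omega,\omega'$, with the following property. If $\operatorname{Re}s\ge\omega$ and $\nu(s)<\delta$, then there is an eigenvalue $s'$ with $\operatorname{Re}s'>\omega'$ and $|\operatorname{Im}s'-\operatorname{Im}s|<1$.*

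*Proof.* By Lemma 1, choose $C_1$ and $s_0>\omega$, uniformly over the family, such that $\|N\|_2\le C_1$ on $\operatorname{Re}s\ge\omega'$ and $\|N\|_2\le1/2$ on $\operatorname{Re}s\ge s_0$. On the latter half-plane $\nu\ge1/2$.

Suppose the half-strip $\{\operatorname{Re}s>\omega',\ |\operatorname{Im}s-t|<1\}$ contains no eigenvalue. By Appendix A,
$$p(s)=\tfrac12C_1^2-\log|{\det}_2(I-N(s))|$$
is harmonic and nonnegative there, and $p(s_0+it)\le C_1^2/2+1/4$. Harnack's inequality gives $p\le C_2$ on the segment $[\omega,s_0]+it$, with $C_2$ independent of $t$ and of the system. By (A.2), $\|(I-N(s))^{-1}\|\le e^{1/2+C_2}$ on this segment. Take $\delta=\min\{1/2,e^{-1/2-C_2}\}$. ∎

**Lemma 3 (Well-posedness and uniform growth estimate).** *The closed loop (2), (3) has a unique solution $z\in C([0,\infty);E_c)$ in the sense of characteristics, and its growth bound is $\omega(F,h)$. If $\omega(F,h)\le\omega'<\omega$, then (5) holds with $M$ depending only on $c,\omega,\omega'$.*

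*Proof.* Given $w=(f,g)\in L^2_{\rm loc}([0,\infty);X)$, integrate $z_t+az_x=f$, $z_{\rm in}=g$ along characteristics. Since $\tau\le c$, this gives $z\in C([0,\infty);E_c)$ with
$$
\|z(t)\|\le C\big(\mathbf 1_{t\le c}\|z(0)\|+\|w\|_{L^2([\max\{t-c,0\},\,t];X)}\big).\tag{12}
$$
The contribution of $w$ to $(z,z_{\rm out})$ is causal and time-invariant, with transfer function $T$. The contribution of $z(0)$ vanishes for $t>c$ and has $L^2$ norm at most $C\|z(0)\|$.

The closed loop is therefore the equation $w=\mathbf Nw+w_0$. Here $\mathbf N$ is causal with transfer function $N$, while $w_0$ is supported in $[0,c+1]$ and $\|w_0\|_{L^2}\le C(\|z(0)\|+\|U_0\|)$. By Lemma 1, $\mathbf N$ is a contraction on $e^{s_0t}L^2$ for large $s_0$. Together with causality, this gives existence and uniqueness.

The Laplace transform of $w$ is $(I-N)^{-1}\hat w_0$. By Lemma 2, the inverse is holomorphic and bounded by $1/\delta$ on $\operatorname{Re}s\ge\omega$. The Paley–Wiener theorem gives $\|e^{-\omega t}w\|_{L^2}\le\delta^{-1}\|e^{-\omega t}w_0\|_{L^2}$, and (12) yields (5). Conversely, an eigenvalue $s$ gives a solution $e^{st}z$, which rules out (5) for $\omega<\operatorname{Re}s$. ∎

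For a sequence of systems indexed by $n$, define the *escape abscissa* as
$$
\lim_{j\to\infty}\sup\{\operatorname{Re}s:\ s\text{ is an eigenvalue of system }n,\ n\ge j,\ |\operatorname{Im}s|\ge j\}.\tag{13}
$$
For a constant sequence of open loops, this is $\omega_c$.

**Lemma 4 (Averaging of feedback and nonresonant coupling).** *Consider a convergent sequence with arbitrary $h_n\in[0,1]$. Let $D_n$ be kernels with $\operatorname{ess\,sup}_x\|D_n(x)\|_2\le c$ that converge in $L^2$ to a kernel $D$ vanishing on the resonant set of $a$. Let $\nu_n^0$ correspond to the open loop $(a_n,S_n-D_n,B_n)$. If $n_k\to\infty$, $|\operatorname{Im}s_k|\to\infty$ and $\operatorname{Re}s_k$ is bounded below, then*
$$\nu_{n_k}(s_k)\to0\iff\nu^0_{n_k}(s_k)\to0 .$$
*In particular, the two sequences of systems have the same escape abscissa.*

*Proof.* We drop the index $k$. Let $z$ be given by (9) for the speed $a_n$, with $\|(f,g)\|\le1$. By Lemma 1, $z$ and its traces $z(0),z(1)$ are bounded uniformly. Call $\psi(x,y,\eta)$ a *test kernel* if it is a finite sum of products of a $C^1$ function of $x$ and a bounded function of $(y,\eta)$. Test kernels are dense in $L^2$.

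*Feedback.* Since $sz=f-a_nz_x$, integration by parts gives
$$
s\int_0^1\!\!\int_Y\frac{\psi z}{a_n}\,d\eta\,dx=\int_0^1\!\!\int_Y\Big(\frac{\psi f}{a_n}+\psi_xz\Big)d\eta\,dx-\Big[\int_Y\psi z\,d\eta\Big]_{x=0}^{x=1},
$$
where $a_n,z,f$ are evaluated at $(x,\eta)$. So the feedback with kernel $\psi/a_n$ contributes $O(1/|s|)$. Moreover, $\|F_n-\psi/a_n\|_2\to\|F-\psi/a\|_2$, and this limit can be made arbitrarily small by the choice of $\psi$. Hence $F_nz\to0$ uniformly in $(f,g)$.

*Coupling.* Put $q_n(x,y,\eta)=1-a_n(x,y)/a_n(x,\eta)$, and define $q$ from $a$ in the same way. The function $\tilde z(x,y)=\int_Y\psi(x,y,\eta)z(x,\eta)\,d\eta$ satisfies
$$
s\tilde z+a_n\tilde z_x=s\int_Y\psi q_nz\,d\eta+\tilde f,\qquad
\tilde f=\int_Y\big(\psi(1-q_n)f+a_n(x,y)\psi_xz\big)d\eta .
$$
Consequently,
$$
s\,T_n(s)\Big(\int_Y\psi q_nz\,d\eta,\ 0\Big)=(\tilde z,\tilde z_{\rm out})-T_n(s)(\tilde f,\tilde z_{\rm in})=O(1).\tag{14}
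$$
Since $D$ vanishes where $q=0$, it is an $L^2$ limit of kernels $\psi q$. To see this, approximate $D\mathbf 1_{|q|>\epsilon}/q$ by test kernels and let $\epsilon\to0$. Also $\|D_n-\psi q_n\|_{L^2}\to\|D-\psi q\|_{L^2}$. By (11) and (14), the operator $J(f,g)=(D_nz,0)$ therefore satisfies $\|T_n(s)J\|\to0$.

*Conclusion.* Both $J$ and the loop operator $N^0$ of the reduced system are of the form (uniformly bounded operator)$\,\circ\,T_n(s)$. Thus $J^2\to0$ and $N^0J\to0$ in norm, and
$$
I-N=I-N^0-J+o(1)=(I-N^0)(I-J)+o(1).
$$
The operators $I-J$ and $(I-J)^{-1}=(I+J)(I-J^2)^{-1}$ are eventually uniformly bounded, which proves the equivalence.

If either escape abscissa is finite, apply the equivalence along eigenvalues whose real parts tend to it. Lemma 2 then shows that the other escape abscissa is at least as large. ∎

**Lemma 5 (Limits of growth bounds).** *Consider a convergent sequence with $h_n\to0$ and growth bounds $\omega^n(F_n,h_n)$. Let $\omega_\infty$ be the escape abscissa of its open loops. Then $\omega_\infty\ge\omega_c$, and*
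$$
\liminf_{n\to\infty}\omega^n(F_n,h_n)\ge\omega(F),\qquad \limsup_{n\to\infty}\omega^n(F_n,h_n)=\max\{\omega(F),\omega_\infty\}.
$$

*Proof.* Let $s$ be an eigenvalue of the limit system. Then $\nu_n(s)\to0$ by Lemma 1(b). For any $\omega'<\operatorname{Re}s$ and all large $n$, Lemma 2 gives an eigenvalue of system $n$ with real part above $\omega'$ and imaginary part within 1 of $\operatorname{Im}s$. This proves the bound on the lower limit. Applied to the open loops, it gives $\omega_\infty\ge\omega_c$.

By Lemma 4 with $D_n=0$, the closed loops also have escape abscissa $\omega_\infty$. So the upper limit is at least $\omega_\infty$.

For the reverse inequality we may assume that the upper limit exceeds $-\infty$. It is then finite by Lemma 1. Choose eigenvalues $s_k$ of systems $n_k\to\infty$ whose real parts tend to it. If a subsequence converges, its limit is an eigenvalue of the limit system by Lemma 1(b), so the upper limit is at most $\omega(F)$. Otherwise $|\operatorname{Im}s_k|\to\infty$, and it is at most $\omega_\infty$. ∎

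**Lemma 6 (Removal of finitely many eigenvalues).** *For every $\omega>\omega_c$ there is a real finite-rank $F$ with $\omega(F)\le\omega$.*

*Proof.* Let $N$ be the loop operator of the open loop. Define $Az=-az_x+Sz$ on $\{z\in H^1([0,1];H):z_{\rm in}=Bz_{\rm out}\}$. If $s$ is not an eigenvalue, the problem
$$
sz+az_x-Sz=f,\qquad z_{\rm in}=Bz_{\rm out}+U\tag{15}
$$
has the unique solution $(z,z_{\rm out})=T(s)(I-N(s))^{-1}(f,U)$. By the analytic Fredholm theorem, the resolvent of $A$ is thus meromorphic on $\mathbb C$ with finite-rank principal parts.

By Lemma 1 and (6), the eigenvalues in $\operatorname{Re}s\ge\omega$ form a bounded, hence finite, set. Their Riesz projection $\Pi$ is real and has finite rank. Let $A_1$ be the restriction of $A$ to $\Pi E_c$.

Fix a real $s_0$ that is not an eigenvalue, and let $ZU$ solve (15) with $s=s_0$ and $f=0$. For any $s$ and any solution of (15), $z-ZU$ lies in the domain of $A$, and $(s_0-A)(z-ZU)=(s_0-s)z+f$. Applying $\Pi$ gives
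$$
(s-A_1)\Pi z=B_1U+\Pi f,\qquad B_1=(s_0-A_1)\Pi Z.\tag{16}
$$

For arbitrary $s$ and $f$, solve the differential equation in (15) with $z(0)=0$. This is a linear ODE in $H$ with bounded coefficients. With $U=v(1)-Ru(1)$ we obtain a solution of (15). By (16), the ranges of $s-A_1$ and $B_1$ together span $\Pi E_c$ for every $s$. Restrict $B_1$ to a finite-dimensional subspace with the same image. The Hautus test and pole placement then provide a real $F_1$ such that $A_1+B_1F_1$ has its spectrum in $\operatorname{Re}s<\omega$.

Set $F=F_1\Pi$, and let $z$ solve (4) with $h=0$ and $\operatorname{Re}s\ge\omega$. By (16), $(s-A_1-B_1F_1)\Pi z=0$, so $\Pi z=0$. Then $Fz=0$ and $Az=sz$. Hence $z=\Pi z=0$. ∎

**Lemma 7 (Dispersion removes the high-frequency spectrum).** *Statement (iii) of Theorem 1 holds, also for complex $R$.*

*Proof.* The first claim is Lemma 4 for a constant sequence with $D_n=S-S^r$. We may therefore assume $S=S^r$.

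Whenever $S$ is block diagonal, solutions of $sz+az_x=Sz$ satisfy $u(1)=P_+(s)u(0)$ and $v(0)=P_-(s)v(1)$, where $P_\pm$ are the propagators of the two ODEs. Gronwall's inequality for $\|u(x)\|^2$ and $\|v(x)\|^2$ gives $\|P_\pm(s)\|\le e^{c|\omega|+c^2}$ on $\operatorname{Re}s\ge\omega$. An open-loop eigenvalue requires
$$
v(1)=RP_+(s)QP_-(s)v(1),\qquad v(1)\ne0.\tag{17}
$$
This is impossible if $R=0$.

Under Assumption 2, $P_+(s)$ is multiplication by $e^{-s\tau}$. The kernel of $RP_+(s)Q$ is then
$$\int_{Y_+}R(\eta,y)Q(y,\eta')e^{-s\tau(y)}\,dy .$$
For almost every $(\eta,\eta')$, absolute continuity makes this the Laplace transform of an $L^1$ function on $[0,c]$. By the Riemann–Lebesgue lemma and dominated convergence, $\|RP_+(s)Q\|_2\to0$ as $|\operatorname{Im}s|\to\infty$, uniformly for $\operatorname{Re}s$ in bounded intervals. The real parts of the eigenvalues are bounded above by Lemma 1. So for every $\omega$ there is no eigenvalue with $\operatorname{Re}s\ge\omega$ and $|\operatorname{Im}s|$ large, that is, $\omega_c=-\infty$. ∎

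*Proof of Theorem 1.* Apply Lemma 5 to a constant sequence of plants and gains. With $h_n=0$ it gives $\omega(F)\ge\omega_c$. With arbitrary $h_n\to0$ it then gives $\omega(F,h)\to\omega(F)$ as $h\to0$. Statement (i) now follows from Lemmas 3 and 6. Statement (iii) is Lemma 7.

For (ii), the loop operator under (7) is $N_0(s)+e^{-sh}N_1(s)$, where $N_0$ belongs to the open loop and $N_1(s)(f,g)=(0,Fz+Gz_{\rm out})$. Both $N_0$ and $N_1$ obey the bounds of Lemma 1(a). Choose open-loop eigenvalues $\rho_k+it_k$ with $\rho_k\to\omega_c$ and $|t_k|\to\infty$. The entire functions
$$
d_k(s,\zeta)={\det}_2\big(I-N_0(s+it_k)-\zeta N_1(s+it_k)\big)
$$
are locally uniformly bounded on $\mathbb C^2$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $d$. We have $d(\omega_c,0)=0$. By (A.3), $d(s,\zeta)\neq0$ when $|\zeta|\le1$ and $\operatorname{Re}s$ is large.

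Suppose that for all small $h>0$ there is no eigenvalue in $\operatorname{Re}s>\omega$. Given $|\zeta|=1$, choose $h_k\in(0,2\pi/|t_k|]$ with $e^{-it_kh_k}=\zeta$. For large $k$, the function $s\mapsto d_k(s,\zeta e^{-sh_k})$ has no zero in $\operatorname{Re}s>\omega$. By Hurwitz's theorem, neither has $d(\cdot,\zeta)$.

By the argument principle, the number of zeros of $d(\rho,\cdot)$ in the unit disc is then constant for real $\rho>\omega$. It is zero for large $\rho$ and positive at $\rho=\omega_c$, a contradiction. ∎

*Proof of Theorem 2.* Suppose that $\varepsilon_k\to0$ and that the closed loop under $F_{\varepsilon_k}$ has an eigenvalue $s_k$ with $\operatorname{Re}s_k\ge\omega>\omega_0$. Let $u$ be the rightward component of (9), and let $f_+,g_+$ be the rightward components of the data.

The weight in (8) has total mass at most 1, and mass at most $e^{-\tau/(2\varepsilon)}$ on $\{\phi<\tau/2\}$. For $\rho=\operatorname{Re}s>0$, (9) and (10) therefore give
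$$
\|\Lambda_\varepsilon u\|\le\big(e^{-\rho/(2c)}+e^{-1/(2c\varepsilon)}\big)\|g_+\|+\sqrt{c/(2\rho)}\,\|f_+\| .
$$
If $\operatorname{Re}s_k\to\infty$ along a subsequence, the loop operators at $s_k$ would tend to zero, which is impossible at eigenvalues. So $\operatorname{Re}s_k$ is bounded.

Integration by parts in (8), with $\lambda u_x=f_+-su$, gives
$$
(1-\varepsilon s)\Lambda_\varepsilon u=u(1)-e^{-\tau/\varepsilon}g_+-\varepsilon\Lambda_\varepsilon f_+ ,
$$
and $\|\varepsilon\Lambda_\varepsilon\|\le\sqrt{c\varepsilon/2}$. If $\varepsilon\operatorname{Re}s\le1/2$, then $|1-\varepsilon s|\ge\max\{1/2,|\varepsilon s|\}$. Hence, at $s=s_k$ and for large $k$,
$$
Ru(1)-R\Lambda_{\varepsilon_k}u=\kappa_kRu(1)+O(\sqrt{\varepsilon_k})\|(f,g)\|,\qquad \kappa_k=\frac{\varepsilon_ks_k}{\varepsilon_ks_k-1},\quad|\kappa_k|\le1 .
$$
Pass to a subsequence with $\kappa_k\to\kappa$. The fixed system with reflection $\kappa R$ and feedback $F_0$ then has $\nu(s_k)\to0$.

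If $(s_k)$ has a convergent subsequence, then $\kappa=0$ and the limit is an eigenvalue with real part above $\omega_0$, a contradiction. Otherwise $|\operatorname{Im}s_k|\to\infty$, and by Lemma 2 this fixed closed loop has finite escape abscissa. That contradicts Lemmas 4 and 7, and the first claim follows.

It remains to show that $\omega_0=-\infty$ for the backstepping law. By [1, Thm 2 and Lem. 8], a boundedly invertible transformation maps that closed loop, with $R=0$, to the target system [1, (8), (9)] in variables $(\alpha,\beta)$. There $\beta_t-\mu\beta_x=\mathbf G(x)\beta(t,0)$ and $\beta(t,1)=0$, with $\mathbf G$ strictly lower triangular. In a solution proportional to $e^{st}$, the components $\beta_1,\dots,\beta_m$ thus vanish one after another. The profile of $\alpha$ then solves a homogeneous linear Volterra integro-differential equation in $x$, with bounded coefficients and $\alpha(0)=0$. It vanishes by Gronwall's inequality, so there are no eigenvalues. ∎

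## 4. Stabilization of Large-Scale $n+m$ Systems with Reflections

### 4.1. The Large-Scale Systems

Consider
$$
\begin{aligned}
\mathbf u_t+\boldsymbol\Lambda(x)\mathbf u_x&=\tfrac1n\boldsymbol\Sigma(x)\mathbf u+\mathbf W(x)\mathbf v, & \mathbf u(t,0)&=\mathbf Q\mathbf v(t,0),\\
\mathbf v_t-\mathbf M(x)\mathbf v_x&=\tfrac1n\boldsymbol\Theta(x)\mathbf u+\boldsymbol\Psi(x)\mathbf v, & \mathbf v(t,1)&=\tfrac1n\mathbf R\mathbf u(t,1)+\mathbf U(t),
\end{aligned}\tag{18}
$$
with $\mathbf u\in\mathbb R^n$, $\mathbf v\in\mathbb R^m$ and positive diagonal $\boldsymbol\Lambda,\mathbf M$. In the $\infty+\infty$ case we let $m=m_n\to\infty$, and sums over leftward components carry the factor $1/m$.

As in [1, 3], we identify vectors and matrices with step functions on the cells $((i-1)/n,i/n]$, and likewise for $m$ in the $\infty+\infty$ case. The state space of (18) becomes a subspace of $E_c$ and carries its norm. The system (18) is then the restriction of a system (2) with step parameters $(a_n,S_n,B_n)$.

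Under a feedback with step kernel, the two systems have the same eigenvalues. Indeed, in (4) both $S_nz$ and $z_{\rm in}$ are step functions, and hence so is $z$, by (9).

**Assumption 3.** The parameters $(a_n,S_n,B_n)$ satisfy Assumption 1 with a common $c$ and converge in $L^2$ to $(a,S,B)$.

This covers samples of continuous parameters as in [1], cell averages of any parameters satisfying Assumption 1, and uniformly vanishing perturbations of either.

### 4.2. Continuum Design and Stability Result

Given an integral feedback $F$ for the continuum, let $F_n$ be obtained by averaging its kernel over the cells. Let $\omega^n(F_n)$ be the resulting growth bound of (18) without delay. Let $\omega_\infty$ be the escape abscissa (13) of the open loops (18).

**Theorem 3.** *Let Assumptions 1 and 3 hold. For every integral feedback $F$,*
$$
\limsup_{n\to\infty}\omega^n(F_n)=\max\{\omega(F),\omega_\infty\}.\tag{19}
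$$
*For every $\omega$ above this value there are $n_0,h_0,M>0$ such that (18), under $\mathbf U(t)=F_nz(t-h)$, satisfies (5) for all $n\ge n_0$ and $h\in[0,h_0]$.*

*The infimum of (19) over $F$ is $\omega_\infty$. Thus some continuum kernel stabilizes all sufficiently large systems (18) at a common exponential rate if and only if $\omega_\infty<0$. If $R=0$, then $\omega_\infty=-\infty$.*

In particular, in the backstepping case of Theorem 2, every $\omega>\omega_\infty$ is attained for all large $n$ by the explicit law $F_\varepsilon$ with one sufficiently small $\varepsilon$.

### 4.3. Proof of Theorem 3

Cell averages converge in $L^2$, so $(a_n,S_n,B_n,F_n)$ is a convergent sequence. Lemma 5 gives (19).

Choose $\omega'$ strictly between (19) and $\omega$. We claim that $\omega^n(F_n,h)\le\omega'$ for all large $n$ and all small $h$. Otherwise there would be $n_k\to\infty$ and $h_k\to0$ violating this bound. That contradicts Lemma 5, because passing to a subsequence does not increase the escape abscissa. Lemma 3 now gives (5) with a common $M$.

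By Theorem 1(i), the infimum of (19) is $\max\{\omega_c,\omega_\infty\}$, which equals $\omega_\infty$ by Lemma 5.

Finally, let $R=0$. By Lemma 4, we may delete the blocks $W_n,\Theta_n$ without changing $\omega_\infty$. The eigenvalues of the remaining systems satisfy (17), with propagators uniformly bounded on right half-planes. Since $\|R_n\|\to0$, any fixed right half-plane contains no eigenvalue for large $n$. ∎

## 5. Convergence of the Optimal Large-Scale Rates

Let $\omega_c^n$ denote the quantity (6) for the $n$th system (18). By Theorem 1, it is the infimal growth bound over integral feedback designed with exact knowledge of that system. We now compare it with $\omega_\infty$.

The growth bound of the open loop with $S=0$ is
$$
b(B)=\sup\{\operatorname{Re}s:\ I-Be^{-s\tau}\text{ is not injective on }H\}.
$$
Write $b=b(B)$, and let $b_n$ be the same quantity for $(B_n,\tau_n)$. Following the Hale–Silkowski criterion, put
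$$b^*=\sup_\Xi\,b(B\Xi),$$
where $\Xi$ ranges over multiplications by measurable functions of modulus one on $Y$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, and let $S^r=0$. Then:*

*(i) $\omega_\infty=\limsup_n\omega_c^n=\limsup_nb_n$.*

*(ii) $b\le\liminf_n\omega_c^n\le\omega_\infty\le b^*$.*

*(iii) $\lim_n\omega_c^n=\omega_\infty=b^*$ if the kernels $Q$ and $R$ are nonnegative. The same holds if, for every large $n$, the $n+m$ transit times of (18) are rationally independent.*

Under [1, Assumption 1] we have $\Psi^r=0$, so there the hypothesis $S^r=0$ follows from Assumption 2.

*Proof.* Let $\nu_n^0$ correspond to the open loop $(a_n,0,B_n)$. Testing with $w=(0,g)$ gives
$$
\nu_n^0(s)\le\|(I-B_ne^{-s\tau_n})g\|\qquad\text{for }\|g\|=1.\tag{20}
$$

(i) The definitions and Lemma 4 with $D_n=S_n$ give $\limsup\omega_c^n\le\omega_\infty\le\limsup b_n$.

Suppose that $\omega_c^n<\omega'<\omega<b_n$ for fixed $\omega',\omega$ and infinitely many $n$. For each such $n$, choose $s$ with $\operatorname{Re}s>\omega$ and a unit vector $g=B_ne^{-s\tau_n}g$. Since $\tau_n$ takes finitely many values, Dirichlet's approximation theorem gives arbitrarily large $t$ for which $e^{-it\tau_n}$ is uniformly as close to 1 as we wish. By (20), we can thus choose $s_n=s+it$ such that

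- $|\operatorname{Im}s_n|\ge n$ and $\nu_n^0(s_n)<1/n$;
- the open loop (18) has no eigenvalue with real part above $\omega'$ and imaginary part within 1 of $\operatorname{Im}s_n$.

The second property holds for all large $t$ because $\omega_c^n<\omega'$. Lemma 4 gives $\nu_n(s_n)\to0$ for the open loops (18), which contradicts Lemma 2. Therefore
$$
\limsup\omega_c^n\ge\limsup b_n,\qquad\liminf\omega_c^n\ge\liminf b_n,\tag{21}
$$
and (i) follows.

(ii) Lemma 5 for the systems without in-domain coupling gives $\liminf b_n\ge b$. With (21), this proves the lower bound.

For the upper bound, let $\rho=\limsup b_n>-\infty$. Along a subsequence there are $\rho_n\to\rho$, real $t_n$ and unit vectors $g_n=B_ne^{-\rho_n\tau_n}\Xi_ng_n$, where $\Xi_n=e^{-it_n\tau_n}$. Since $\|B_ne^{-\rho_n\tau_n}-Be^{-\rho\tau}\|_2\to0$, we get $\|(I-B\Xi_ne^{-\rho\tau})g_n\|\to0$. Lemma 2, applied to the bounded family $(a,0,B\Xi_n)$, yields $b^*\ge\rho$.

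(iii) Let $g=B\Xi e^{-s\tau}g$ with $\|g\|=1$, and put $\rho=\operatorname{Re}s$. By (ii) and (21), it suffices to prove $\liminf b_n\ge\rho$.

If $B$ has a nonnegative kernel, then $|g|\le Be^{-\rho\tau}|g|$, so $Be^{-\rho\tau}$ has spectral radius at least 1. The spectral radius of the compact operator $Be^{-\rho'\tau}$ is continuous in $\rho'$ and tends to zero as $\rho'\to\infty$. It therefore equals 1 for some $\rho'\ge\rho$. By the Krein–Rutman theorem, 1 is then an eigenvalue of this operator. Hence $\liminf b_n\ge b\ge\rho$.

In the rationally independent case, approximate $\Xi e^{-i(\operatorname{Im}s)\tau}$ in $L^2(Y)$ by step functions of modulus one on the cells. Kronecker's theorem then provides real $t_n$ with $e^{-it_n\tau_n}\to\Xi e^{-i(\operatorname{Im}s)\tau}$ in $L^2(Y)$. It follows that $B_ne^{-(\rho+it_n)\tau_n}g\to g$. By (20) and Lemma 2, $\liminf b_n\ge\rho$. ∎

*Remark 2.* Let $m=1$ and $S^r=0$, and let $\tau_-$ be the leftward transit time. Optimizing the phases $\Xi$ shows that $b^*$ is the real root of
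$$
\int_0^1|R(y)Q(y)|\,e^{-\rho(\tau(y)+\tau_-)}\,dy=1,\tag{22}
$$
with $b^*=-\infty$ if $RQ=0$ almost everywhere. If $\int_0^1|RQ|\,dy<1$, one continuum kernel therefore stabilizes all large systems. If this integral exceeds 1 and either condition in (iii) holds, no integral feedback stabilizes any sufficiently large system.

## 6. Example

Let $m=1$ and
$$
\lambda(x,y)=\frac1{1+y},\qquad\mu=1,\qquad\Psi=0,\qquad Q=1,\qquad R=r\ne0,
$$
with arbitrary continuous $\sigma,W,\Theta$. Obtain (18) by sampling at $y=i/n$. Here $\tau(y)=1+y$, $S^r=0$, and Assumption 2 holds. So for every $r$ the continuum is stabilizable at every exponential rate, with a positive delay margin.

*The continuum and large-scale rates differ.* For $r>0$, Theorem 4(iii) shows that $\omega_c^n$ converges to the real root of $r\int_0^1e^{-\rho(2+y)}dy=1$. For $r<1$ this root is negative, and continuum kernels attain every growth bound above it. For $r>1$ it is positive, and no large system is stabilizable by integral feedback.

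*Both bounds in Theorem 4(ii) are attained when they differ.* The numbers $b$ and $b_n$ are the suprema of the real parts of the roots of, respectively,
$$
1=re^{-2s}\,\frac{1-e^{-s}}{s}\qquad\text{and}\qquad 1=re^{-2s}\,\frac{1-e^{-s}}{n(e^{s/n}-1)},\tag{23}
$$
with removable singularities filled in. The second equation has period $2\pi in$. For $|\operatorname{Im}s|\le\pi n$ and $\operatorname{Re}s$ in a bounded interval, its right-hand side is $O(1/|s|)$ uniformly in $n$. Its roots in this region therefore stay bounded, and they accumulate only at roots of the first equation. Thus $\limsup b_n\le b$, and $\omega_\infty=b$.

At $r=-1$, a root of the first equation with $\operatorname{Re}s\ge0$ would satisfy $|\int_0^1e^{-s(2+y)}dy|=1$. This forces $s=0$, which is not a root. The roots in $\operatorname{Re}s\ge-1$ are bounded locally uniformly in $r$, so $b<0$ for all $r$ near $-1$. On the other hand, $b^*>0$ for $r<-1$ by (22).

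For $r$ slightly below $-1$, continuum kernels thus stabilize all large sampled systems. Arbitrarily small changes of the speeds, vanishing as $n\to\infty$, make the transit times rationally independent. The optimal growth bounds then converge to $b^*>0$.

The same example shows that arbitrary exponential rates in Theorem 1(iii) cannot in general be improved to finite-time stabilization.

**Proposition 1.** *If $S=0$ in this example, then $\omega(F)>-\infty$ for every integral feedback $F$.*

*Proof.* Candidate eigenfunctions are multiples of $v=e^{sx}$, $u=e^{-sx(1+y)}$. Substituting them in (4) shows that the eigenvalues are the zeros of
$$\chi(s)=1-\int_{-1}^2p(t)e^{-s(t+1)}dt$$
for some $p\in L^1$. For $1<t<2$,
$$
p(t)=r+\int_{t-1}^1K\Big(\frac t{1+y},y\Big)\frac{dy}{1+y}.
$$
The function $\chi$ is entire of exponential type and tends to 1 as $s\to+\infty$. If it had no zeros, Hadamard's theorem would give $\chi\equiv1$, and so $p=0$. The Cauchy–Schwarz inequality would then give
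$$
\frac{r^2}{2-t}\le\int_{t-1}^1\Big|K\Big(\frac t{1+y},y\Big)\Big|^2\frac{dy}{1+y}
$$
for almost every $t\in(1,2)$. The integral of the left-hand side over $(1,2)$ diverges, while that of the right-hand side is at most $\|K\|_{L^2}^2$. ∎

## 7. Conclusions and Discussion

With a reflecting actuated boundary, stabilization of the continuum and of its large-scale counterparts are governed by two numbers, $\omega_c\le\omega_\infty$. Both equal $-\infty$ in the setting of [1]. Dispersion gives $\omega_c=-\infty$ for every reflection, because waves with different transit times cancel at high frequency. With finitely many transit times the phases realign at higher frequencies, so $\omega_\infty$ can be positive. In the absence of resonant coupling, this limit applies equally to integral feedback designed on the exact $n+m$ models.

Three restrictions remain. The lower bounds concern the static, time-invariant laws (3) and (7), and we make no claim about other controllers. Theorem 4 assumes $S^r=0$, whereas Theorems 1 and 3 do not. The thresholds $n_0$ and $h_0$, and the required smallness of $\varepsilon$, come from limiting arguments and are not estimated.

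## Appendix A. Regularized Determinants

For a Hilbert–Schmidt operator $N$ with eigenvalues $\gamma_j$, counted with algebraic multiplicity, let ${\det}_2(I-N)=\prod_j(1-\gamma_j)e^{\gamma_j}$. We use the following facts from [18, Sect. XI.6] and [19, Ch. 9]. The determinant is holomorphic along holomorphic Hilbert–Schmidt families. It vanishes exactly when $I-N$ is not invertible. It satisfies
$$
|{\det}_2(I-N)|\le e^{\|N\|_2^2/2}\tag{A.1}
$$
and, when $I-N$ is invertible, Carleman's inequality
$$
|{\det}_2(I-N)|\,\|(I-N)^{-1}\|\le e^{(1+\|N\|_2^2)/2}.\tag{A.2}
$$
Finally, $\sum_j|\gamma_j|^2\le\|N\|_2^2$, and $|\log(1-\gamma)+\gamma|\le|\gamma|^2$ for $|\gamma|\le1/2$. Hence
$$
|{\det}_2(I-N)|\ge e^{-1/4}\qquad\text{if }\|N\|_2\le1/2.\tag{A.3}
$$
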